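\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ical}{\mathcal{I}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\xcal}{\mathcal{X}}

\title{A short proof of the sample size bounds for sub-group counterfactual means in a $K$-armed randomized experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{ruiz2024} gives a sample size, per treatment arm and per sub-group, that suffices to estimate counterfactual means to a prescribed margin of error, either at a random test point or uniformly over the feature space. We prove both guarantees in one paragraph, with no auxiliary lemma. The same paragraph covers the two versions for bounded outcomes, whose tail bounds we derive from a single variance inequality. Two of the printed thresholds are false and must be corrected. The Normal threshold needs a two-sided quantile, as in that paper's own appendix and experiment, and we show that it is then best possible. The Bennett threshold needs a larger range constant when the outcome can take both signs.
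\end{abstract}

\tableofcontents

\section{Introduction}

\begin{table}[H]
\centering
\begin{tabular}{lccc}
\hline
Normal quantile & Value & Units per arm and leaf & Coverage\\
\hline
One-sided & 1.632 & 1666 & 0.805\\
Two-sided & 1.949 & 2374 & 0.900\\
\hline
\end{tabular}
\caption{Planning for $90\%$ joint coverage at a random test point, with two arms, Normal outcomes, and a margin of $1/25$ of a standard deviation. Coverage is computed from Proposition \ref{prop:sharp}.}
\label{tab:example}
\end{table}

A randomized experiment with $K$ arms is often summarized by the mean outcome of each arm within each of $L$ sub-groups, such as the leaves of an honest tree \citep{athey2016}. Before collecting data, one wants to know how many units each of these means requires. \citet{ruiz2024} answers this question under a Normal model in his main result, Proposition 1, and for bounded outcomes in his Propositions 2 and 3.

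His proof, the only one we know of, is elementary and has two layers. One lemma bounds the largest error among independent sample means, separately under each of three sets of assumptions. A second lemma extends these bounds to means nested in clusters, giving six statements. A further lemma transfers the guarantees to the best arm and to treatment effects through four total probability decompositions.

We shorten the argument by settling the accuracy of one mean first. Once every mean is accurate with probability $(1-\alpha)^{1/m}$, \emph{any} $m$ of them are jointly accurate with probability $1-\alpha$, and the two guarantees differ only in which $m$ are chosen. This removes both lemmas on joint estimation. The level $(1-\alpha)^{1/m}$ is not our idea. It is the classical correction associated with \citet{dunn1958} and \citet{sidak1967}, and Ruiz uses it too. We need only its case of independent events.

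The main result cannot be proved exactly as printed, because it uses a one-sided quantile for a two-sided error; see Table \ref{tab:example}. We prove the two-sided statement that Ruiz derives in his appendix and applies in his experiment, with the same assumptions and constant.

The rest of this section fixes the model. Section \ref{sec:main} states the result and its sharpness, Section \ref{sec:numerical} compares the two quantiles, and Section \ref{sec:discussion} discusses limitations. Appendix \ref{app:extended} treats bounded outcomes. All proofs are in Appendix \ref{app:proofs}, and that of the main result is Appendix \ref{app:main}.

\subsection{Partition model for conditional counterfactual means}

Unit $i\in\{1,\dots,n\}$ has features $X_i\in\xcal$, arm $W_i\in\{1,\dots,K\}$, and outcome $Y_i$. A map $\ell:\xcal\to\{1,\dots,L\}$ divides $\xcal$ into $L$ nonempty leaves, and $\scal\subset\{1,\dots,n\}$ indexes the honest sample, which is reserved for estimation. We call a pair $(w,l)$ a \emph{cell} and write
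\[
\ical(w,l)=\{i\in\scal:\ W_i=w,\ \ell(X_i)=l\},\qquad n_{wl}=|\ical(w,l)|.
\]
Let $\hat\mu_{wl}$ be the average of $Y_i$ over $i\in\ical(w,l)$. The estimator at $x$ is $\hat\mu(x,w)=\hat\mu_{w\ell(x)}$.

\subsubsection{The inference target}

Let $P_{wl}$ be the population law of the outcome in cell $(w,l)$, with mean $\mu_{wl}$ and variance $\sigma_{wl}^2$. The target is $\mu(x,w)=\mu_{w\ell(x)}$. Under randomization, this is the mean potential outcome of arm $w$ in the leaf of $x$. Treatment effects and their estimates are
\[
\tau(x,w,w')=\mu(x,w)-\mu(x,w'),\qquad \hat\tau(x,w,w')=\hat\mu(x,w)-\hat\mu(x,w').
\]

Throughout, $\PP$ and $\EE$ are conditional on the partition and on the collection $\ical_n$ of index sets $\ical(w,l)$, and $X_{n+1}$ is a new test point. We adopt the sampling model of \citet[Section 1.1.1 and Appendix B.2]{ruiz2024}:
\begin{equation}\label{eq:H}\tag{H}
\begin{gathered}
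\text{under $\PP$, the honest outcomes and $X_{n+1}$ are mutually independent,}\\
\text{and $Y_i\sim P_{wl}$ for $i\in\ical(w,l)$.}
\end{gathered}
\end{equation}
The distribution of $X_{n+1}$ is arbitrary.

\section{Main result}\label{sec:main}

Fix $\alpha\in(0,1)$ and $\epsilon>0$, and put $\Delta(x)=\max_w|\hat\mu(x,w)-\mu(x,w)|$. The guarantees at a random point and uniformly over $\xcal$ are
\begin{align}
\PP\big(\Delta(X_{n+1})<\epsilon\big)&\ \geq\ 1-\alpha,\label{eq:R}\tag{R}\\
\PP\big(\sup\nolimits_x\Delta(x)<\epsilon\big)&\ \geq\ 1-\alpha.\label{eq:U}\tag{U}
\end{align}
Their consequences for the best arm and for treatment effects, which form Lemma 1 of \citet{ruiz2024}, need no probability.

\begin{lemma}[Best arm and treatment effects]\label{lem:consequences}
For all $x,w,w'$,
\[
\Big|\max_v\hat\mu(x,v)-\max_v\mu(x,v)\Big|\leq\Delta(x),\qquad
|\hat\tau(x,w,w')-\tau(x,w,w')|\leq2\Delta(x).
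\]
So on the event in \eqref{eq:R}, the errors at $X_{n+1}$ are below $\epsilon$ for the best mean and below $2\epsilon$ for all treatment effects. On the event in \eqref{eq:U}, the same holds uniformly in $x$.
\end{lemma}

\subsection{Regularity conditions}

Each result uses one or two of the following conditions from \citet{ruiz2024}.

\begin{assumption}[Bounded outcome]\label{as:bounded}
Every $P_{wl}$ is supported in a known interval $[a,b]$, with $a<b$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:variance}
A known $\sigma>0$ satisfies $\sigma_{wl}\leq\sigma$ in every cell.
\end{assumption}

\begin{assumption}[Normal cell means]\label{as:normal}
In every cell, $\hat\mu_{wl}\sim\mathrm{Normal}(\mu_{wl},\sigma_{wl}^2/n_{wl})$ under $\PP$.
\end{assumption}

\subsection{The main result}

With $\Phi$ the standard Normal distribution function, define for $m\geq1$
\[
\delta_m=1-(1-\alpha)^{1/m},\qquad z_m=\Phi^{-1}(1-\delta_m/2)>0.
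\]

\begin{proposition}[Main result: Normal cell means]\label{prop:main}
Under Assumptions \ref{as:variance} and \ref{as:normal}, the condition
\begin{equation}\label{eq:normal}
\min_{w,l}n_{wl}\ \geq\ \Big(\frac{z_m\,\sigma}{\epsilon}\Big)^2
\end{equation}
implies \eqref{eq:R} when $m=K$, and implies \eqref{eq:U} when $m=KL$.
\end{proposition}

The threshold cannot be lowered for any choice of $K$, $L$, $\alpha$, $\epsilon$ and $\sigma$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Suppose every $P_{wl}$ is Normal with variance $\sigma^2$ and every cell has $N\geq1$ units. Then the probabilities in \eqref{eq:R} and \eqref{eq:U} equal
\[
\big\{2\Phi(\epsilon\sqrt N/\sigma)-1\big\}^m,
\]
with $m=K$ and $m=KL$ respectively. Each guarantee therefore holds if and only if \eqref{eq:normal} does.
\end{proposition}

\begin{remark}[The printed quantile]\label{rem:printed}
Proposition 1 of \citet{ruiz2024} has $z_m'=\Phi^{-1}(1-\delta_m)$ in place of $z_m$. For any $\alpha<1/2$, take $\epsilon=z_m'\sigma/\sqrt N$ in Proposition \ref{prop:sharp}. The printed condition holds, but the coverage is $(1-2\delta_m)^m<(1-\delta_m)^m=1-\alpha$. For such $\alpha$, the printed threshold does give the one-sided guarantees, in which $|\hat\mu-\mu|$ is replaced by $\hat\mu-\mu$. To see this, delete the absolute values in Appendix \ref{app:main} and use $z_m'$.
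\end{remark}

\subsubsection{A standardized scale}

Suppose Assumption \ref{as:normal} holds with unknown $\sigma_{wl}>0$. Divide the outcomes in each cell by $\sigma_{wl}$ and apply Proposition \ref{prop:main} with $\sigma=1$. Then $\min_{w,l}n_{wl}\geq(z_m/\epsilon)^2$ gives both guarantees with margin $\epsilon\sigma_{wl}$ in cell $(w,l)$. In leaf $l$, the resulting margins are $\epsilon\max_w\sigma_{wl}$ for the best mean and $\epsilon(\sigma_{wl}+\sigma_{w'l})$ for a treatment effect.

\subsection{Learning the partition}

Model \eqref{eq:H} holds when the honest units are iid from the population, $X_{n+1}$ is independent of them, and $\ell$ is learned by any method from separate, independent data. Indeed, given $\ell$, specifying $\ical_n$ amounts to specifying the cell of each honest unit. This conditions a product measure on a product event, so the units stay independent and each follows the law of its cell.

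Section 2.3 of \citet{ruiz2024} also allows $\ell$ to depend on the honest features, as in the double-sample trees of \citet{wager2018}. In that case \eqref{eq:H}, on which his proof also rests, is not automatic. For example, let $K=1$, let $X$ be uniform on $[0,1]$, and let $Y=\mathbf 1\{X>3/4\}$. Take leaf 1 to be $[0,1/4]$ together with the honest feature values above $3/4$, and leaf 2 to be the rest. The population means are $0$ and $1/3$, while the sample means tend to $1/2$ and $0$.

\section{Numerical evaluation}\label{sec:numerical}

The experiment in \citet[Section 3]{ruiz2024} seeks \eqref{eq:R} on the standardized scale, with $K=2$, $\alpha=0.1$ and $\epsilon=1/25$. Here $z_2\approx1.9488$, so \eqref{eq:normal} requires $\lceil625z_2^2\rceil=2374$ units per cell. This is exactly the number used there, so the correction does not affect that experiment. The printed quantile would instead give $1666$ units, and coverage of about $80.5\%$ for Normal outcomes (Table \ref{tab:example}).

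\section{Discussion and limitations}\label{sec:discussion}

The simplification lies in the length and structure of the proof. Its probabilistic ingredients are classical and already appear in the original argument. In the setting of Proposition \ref{prop:sharp} each step of the proof is an equality, so nothing is lost by the shorter route. The union bound would avoid independence, but it replaces $\delta_m$ by $\alpha/m$ and gives a strictly larger threshold for $m>1$.

Assumption \ref{as:normal} asks for exact normality. When it is only a central limit approximation, the resulting guarantee is approximate too. The bounds of Appendix \ref{app:extended} hold in finite samples without normality, but we do not claim that they are sharp. All the results are conditional on the cell counts, which the design must still deliver.

\appendix

\section{Extended main results}\label{app:extended}

\begin{proposition}[Bounded outcome]\label{prop:hoeffding}
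Under Assumption \ref{as:bounded}, the condition
\[
\min_{w,l}n_{wl}\ \geq\ \frac{(b-a)^2\log(2/\delta_m)}{2\epsilon^2}
\]
implies \eqref{eq:R} when $m=K$, and implies \eqref{eq:U} when $m=KL$.
\end{proposition}

\begin{proposition}[Bounded outcome and variance]\label{prop:bennett}
Under Assumptions \ref{as:bounded} and \ref{as:variance}, let $M>0$ satisfy $|Y-\mu_{wl}|\leq M$ almost surely for $Y\sim P_{wl}$, in every cell. Put $s=\epsilon M/\sigma^2$ and $h(s)=(1+s)\log(1+s)-s$. The condition
\begin{equation}\label{eq:bennett}
\min_{w,l}n_{wl}\ \geq\ \frac{M^2\log(2/\delta_m)}{\sigma^2h(s)}
\end{equation}
implies \eqref{eq:R} when $m=K$, and implies \eqref{eq:U} when $m=KL$.
\end{proposition}

Proposition \ref{prop:hoeffding} is Proposition 2 of \citet{ruiz2024}, unchanged. In Proposition \ref{prop:bennett}, $M=b-a$ is always allowed. If $ab\geq0$, then $\max\{|a|,|b|\}\geq b-a$ is allowed too, and this choice gives his Proposition 3 as printed.

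\begin{remark}[The printed range constant]
For every $a<0<b$, condition \eqref{eq:bennett} with $M=\max\{|a|,|b|\}$ is insufficient in general. Put $R=b-a$, so that $M<R$. Take $K=L=1$ and one observation, equal to $b$ with probability $p$ and to $a$ otherwise. Set
\[
\sigma^2=p(1-p)R^2,\qquad \epsilon=(1-p)R,\qquad \alpha=p/2.
\]
The error equals $\epsilon$ when $b$ is observed, which has probability $p>\alpha$, so both guarantees fail. However, $s=M/(pR)$ and $h(s)\sim s\log s$ as $p\to0$. The right side of \eqref{eq:bennett} is thus asymptotic to $M\log(4/p)/(\epsilon\log s)$, which tends to $M/R<1$. So one observation satisfies the printed condition for small $p$.
\end{remark}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:consequences}}

Take maxima over $v$ in $\mu(x,v)-\Delta(x)\leq\hat\mu(x,v)\leq\mu(x,v)+\Delta(x)$ to get the first bound. The second is the triangle inequality. \qed

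\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

The error in cell $(w,l)$ is distributed as $\sigma_{wl}Z/\sqrt{n_{wl}}$ with $Z$ standard Normal, and \eqref{eq:normal} gives $\sigma_{wl}/\sqrt{n_{wl}}\leq\epsilon/z_m$. Hence
\begin{equation}\label{eq:cell}
\PP\big(|\hat\mu_{wl}-\mu_{wl}|<\epsilon\big)\ \geq\ \PP(|Z|<z_m)\ =\ 1-\delta_m.
\end{equation}
Distinct cells use disjoint sets of independent outcomes, so any $m$ cells all have error below $\epsilon$ with probability at least $(1-\delta_m)^m=1-\alpha$. For \eqref{eq:U}, take all $KL$ cells. For \eqref{eq:R}, condition on $X_{n+1}$, which is independent of the errors, and take the $K$ cells of its leaf. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Now each cell has error below $\epsilon$ with probability exactly $2\Phi(\epsilon\sqrt N/\sigma)-1$. Multiplying over $m$ cells as above gives the formula. It is at least $1-\alpha$ exactly when $\epsilon\sqrt N/\sigma\geq z_m$. \qed

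\subsection{Proof of Propositions \ref{prop:hoeffding} and \ref{prop:bennett}}

The argument after \eqref{eq:cell} does not use normality, so it suffices to show that each cell has error at least $\epsilon$ with probability at most $\delta_m$. The tail bounds needed are those of \citet{hoeffding1963} and \citet{bennett1962}. We derive both by the tilted variance argument that is standard for Hoeffding's lemma \citep[Lemma 2.2]{blm2013}.

Fix a cell, let $Y\sim P_{wl}$, and let $V$ be either $Y-\mu_{wl}$ or its negative. For $t\geq0$ put $\psi(t)=\log\EE e^{tV}$, so that $\psi(0)=\psi'(0)=0$. The derivative $\psi''(t)$ is the variance of $V$ after reweighting its law by $e^{tV}/\EE e^{tV}$. Therefore, for every constant $c$,
\[
\psi''(t)\ \leq\ \frac{\EE\big[(V-c)^2e^{tV}\big]}{\EE e^{tV}}.
\]
The variable $V$ lies in an interval of length $b-a$, and taking $c$ to be its midpoint gives $\psi''(t)\leq(b-a)^2/4$. In Proposition \ref{prop:bennett}, taking $c=0$ and using $\EE e^{tV}\geq1+t\,\EE V=1$ gives $\psi''(t)\leq\sigma^2e^{tM}$. Integrating twice yields, respectively,
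\[
\psi(t)\leq\frac{(b-a)^2t^2}{8},\qquad \psi(t)\leq\frac{\sigma^2}{M^2}\big(e^{tM}-1-tM\big).
\]
By Markov's inequality, the mean of $n_{wl}$ independent copies of $V$ is at least $\epsilon$ with probability at most $\exp\{-n_{wl}(t\epsilon-\psi(t))\}$. Choose $t=4\epsilon/(b-a)^2$ in the first case and $t=\log(1+s)/M$ in the second. Adding the bounds for the two signs of $V$ gives
\[
\PP\big(|\hat\mu_{wl}-\mu_{wl}|\geq\epsilon\big)\leq2e^{-n_{wl}r},\qquad
r=\frac{2\epsilon^2}{(b-a)^2}\quad\text{or}\quad r=\frac{\sigma^2h(s)}{M^2},
\]
respectively. In each proposition, the sample size condition says precisely that $2e^{-n_{wl}r}\leq\delta_m$ in every cell. \qed

\end{document}
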